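# Self-Normalized Inference in Cointegrating Regressions with Arbitrarily Persistent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests on cointegrating vectors, including self-normalized and bootstrap tests, lose control of their size when the regression errors are persistent. We propose a self-normalized test that reverses the regression and explains the regressors by the errors implied by the null hypothesis. Its null rejection probability converges to the nominal level uniformly over all vector autoregressive error dynamics of a given order. There is no restriction on the roots, the endogeneity, the feedback to the regressors or the initial values, so the regression may be cointegrated, nearly cointegrated, spurious or explosive. The only stochastic assumption is an invariance principle, no kernel or bandwidth is needed, and the test is exact for i.i.d. Gaussian innovations. The test also attains the optimal detection boundary. On bounded parameter sets it is consistent whenever $T|A(1)(\beta-\beta_0)'|\to\infty$, where $A$ is the autoregressive polynomial of the errors, and no valid test is consistent when this quantity is bounded.

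## 1 Introduction

Tests in cointegrating regressions over-reject when the errors are persistent and correlated with the regressors. Better long-run variance estimation does not remove the problem, because the null distributions depend on local-to-unity parameters that cannot be estimated consistently. In this paper we construct a test that is asymptotically similar uniformly over the autoregressive dynamics of the errors. We also show that it detects deviations from the null hypothesis at the best possible rate.

The standard procedures (Phillips and Hansen, 1990; Johansen, 1995; Vogelsang and Wagner, 2014; Hwang and Sun, 2018) are derived for errors with fixed short memory. Kurozumi and Hayakawa (2009) study how the efficient estimators deteriorate as an autoregressive root of the errors approaches one. Reichold and Jentsch (2022) self-normalize the integrated modified OLS (IM-OLS) Wald statistic. Their test needs only an invariance principle and has no tuning parameters, and they add a sieve bootstrap to cope with persistent errors. The gains are large but incomplete. In one of their designs, with $T=100$ and an autoregressive coefficient of $0.9$, the fully modified, self-normalized and bootstrap tests reject a true hypothesis with frequencies $0.77$, $0.29$ and $0.15$ at the $5\%$ level. The coefficients estimated in their application to the Fisher effect are $0.91$ and $0.92$. By an argument of Dufour (1997), both versions of their test have size one over the stationary AR(1) errors (Proposition 1).

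The closest work on robust inference is that of Khalaf and Urga (2014), who invert likelihood ratio tests to obtain identification-robust confidence sets in a parametric error correction model. Holberg and Ditlevsen (2023) derive uniformly valid confidence regions for the coefficient matrix of a VAR(1). They assume conditionally homoskedastic martingale difference innovations and exclude explosive, seasonal and I(2) behavior. Lag augmentation (Toda and Yamamoto, 1995) obtains robustness at the cost of the rate $T$. Wright (2000), Müller and Watson (2013), Franchi and Johansen (2017) and Duffy and Simons (2020) treat the complementary problem, raised by Elliott (1998), of near unit roots in the stochastic trends. We are not aware of an earlier test that is uniformly asymptotically similar over the strength of cointegration and rate optimal, even for AR(1) errors.

Our approach rests on a simple observation. Under the null hypothesis the errors are observed. Whatever their autoregressive coefficients, the cumulated innovations are a linear combination of the errors, their lags and their partial sum. Projecting the *regressors* off these series therefore removes all endogeneity without estimating any root. What remains behaves like a projected Brownian motion that is independent of the errors, and its distribution can be simulated.

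The ingredients have precedents. Reversing a regression to test an exclusion restriction goes back to Sims (1972), and Dufour and Kiviet (1998) remove dynamic nuisance parameters by adding regressors. Conditional critical values are used by Moreira (2003), Jansson and Moreira (2006) and Candès et al. (2018). Our statistic is a variance ratio of the type introduced by Breitung (2002). The new technical step is a limit theorem for the *linear space* spanned by a vector autoregression with arbitrary drifting coefficients (Lemma 2). It requires no normalization of the process, no moment conditions and no convergence to stochastic integrals.

Section 2 describes the model and Section 3 the test statistic. Section 4 gives the critical values and the uniform validity theorem. Section 5 determines the detection boundary, and Section 6 concludes. Appendix A proves the main results and Appendix B the auxiliary ones.

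Throughout, $|\cdot|$ is the Frobenius norm, $L$ the lag operator and $\Rightarrow$ weak convergence. For a series $a_t$ we write $S_t^a=\sum_{s=1}^t a_s$. Limits are taken as $T\to\infty$. Statements about suprema of random variables refer to outer probability.

## 2 The Model and Assumptions

Let $y_t\in\mathbb R^n$ and $x_t\in\mathbb R^m$ be observed for $t=1-q,\dots,T$, where $q\ge1$ is fixed. Suppose that

$$y_t=\mu+\beta'x_t+u_t, \tag{2.1}$$

and that, for $t=1,\dots,T$,

$$u_t=A_1u_{t-1}+\dots+A_qu_{t-q}+e_t, \tag{2.2}$$

$$x_t=x_{t-1}+B_0u_t+\dots+B_qu_{t-q}+v_t. \tag{2.3}$$

Write $A(L)=I_n-\sum_{j=1}^qA_jL^j$. The initial values $(u_t,x_t)$, $1-q\le t\le0$, are nonrandom. The vector $\theta$ collects $\mu$, $\beta$, the $A_j$, the $B_j$ and the initial values. Its parameter space $\Theta$ is the *entire* Euclidean space. The innovations $w_t=(e_t',v_t')'$ may form a triangular array.

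**Assumption 1.** There are positive definite matrices $\Omega=\Omega_T$ such that

$$T^{-1/2}\Omega^{-1/2}\sum_{t=1}^{\lfloor rT\rfloor}w_t\Rightarrow W(r),\qquad 0\le r\le1,$$

where $W$ is an $(n+m)$-dimensional standard Brownian motion.

We partition $\Omega$ conformably with $w_t$. Put $\Omega_{v\cdot e}=\Omega_{vv}-\Omega_{ve}\Omega_{ee}^{-1}\Omega_{ev}$, and define $\Omega_{e\cdot v}$ analogously.

Assumption 1 allows serial correlation and conditional heteroskedasticity of unknown form. The matrices $\Omega_T$ may diverge or approach singularity at any rate. The model of Reichold and Jentsch (2022) is the case $n=q=1$, $A_1=0$, $B_0=B_1=0$, and their Assumption 3 then implies Assumption 1. Thus $q$ is not a sieve order that must grow with $T$. It only has to accommodate the persistent part of the dynamics.

**Remark 1.** The choice $q=1$ also covers error correction models of any finite order with arbitrarily weak adjustment. Let $X_t=(y_t',x_t')'$ satisfy $\Gamma(L)\Delta X_t=\Xi u_{t-1}+\varepsilon_t$, where $\varepsilon_t$ obeys an invariance principle with a fixed positive definite covariance matrix. Suppose that $\Gamma(1)^{-1}$ and the coefficients of $\Gamma$ are bounded, and that $\max_t|\Delta X_t|=o_{\mathbb P}(T^{1/2})$. Then

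$$\Delta X_t=\Gamma(1)^{-1}\Xi u_{t-1}+\eta_t,\qquad \max_t|S_t^\eta-\Gamma(1)^{-1}S_t^\varepsilon|=o_{\mathbb P}(T^{1/2}).$$

Premultiplying by $(I_n,-\beta')$ and $(0,I_m)$ gives (2.2), (2.3) and Assumption 1. No rank condition on $\Xi$ is involved.

## 3 Testing Hypotheses on the Cointegrating Vectors

We consider

$$\mathrm H_0:\beta=\beta_0\quad\text{versus}\quad \mathrm H_1:\beta\ne\beta_0,$$

and write $\delta=\beta-\beta_0$. General linear hypotheses are treated in Remark 2.

### 3.1 The Self-Normalized IM-OLS Test Revisited

A useful benchmark is the case $n=q=1$ given by

$$y_t=\beta'x_t+u_t,\qquad u_t=\rho u_{t-1}+e_t,\qquad x_t=x_{t-1}+v_t, \tag{3.1}$$

with $u_0=0$, $x_0=0$ and $0\le\rho\le1$.

The IM-OLS estimator $\hat\beta_{\rm IM}$ is the coefficient of $S_t^x$ in the regression of $S_t^y$ on $S_t^x$ and $x_t$. Let $\hat S_t^u$ denote the residuals. The statistic of Reichold and Jentsch (2022) is

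$$\tau_{\rm IM}=(\hat\beta_{\rm IM}-\beta_0)'(\hat\eta_T\hat V_T)^{-1}(\hat\beta_{\rm IM}-\beta_0),\qquad \hat\eta_T=T^{-2}\sum_{t=2}^T(\hat S_t^u-\hat S_1^u)^2,$$

where the matrix $\hat V_T$ depends only on the regressors.

Suppose that $(u_t,v_t')'$ obeys an invariance principle with a positive definite covariance matrix. Their Theorem 1 and its proof show that $T(\hat\beta_{\rm IM}-\beta)$, $T^2\hat V_T$ and $\hat\eta_T$ converge jointly, the last two to positive definite limits. Under $\mathrm H_0$, the statistic $\tau_{\rm IM}$ has a pivotal limit, whose $(1-\alpha)$-quantile we denote by $c_\alpha$. The proof uses only the continuous mapping theorem and so applies to triangular arrays. Their bootstrap replaces $c_\alpha$ by a critical value computed from a VAR fitted to $(y_t-\hat\beta_{\rm IM}'x_t,v_t')'$.

The following is an instance of the impossibility argument of Dufour (1997).

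**Proposition 1.** *Consider (3.1) with i.i.d. $\mathcal N(0,\Omega)$ innovations. Fix any $T$ for which $\tau_{\rm IM}$ and the critical value are almost surely well defined and finite. With either the asymptotic or the bootstrap critical value, the supremum of the null rejection probability over $0\le\rho<1$ and $\Omega>0$ equals one.*

### 3.2 The Reverse Self-Normalized Test Statistic

In model (3.1),

$$S_t^e=(1-\rho)S_t^u+\rho u_t. \tag{3.2}$$

The endogenous part of $x_t$ is a multiple of $S_t^e$. It therefore lies in the span of $S_t^u$ and $u_t$, for every $\rho$. This suggests treating $x_t$ as the dependent variable.

In the general model, put $z_t=y_t-\beta_0'x_t$ and

$$Z_t=\big(1,\ t,\ S_t^{z\prime},\ z_t',\dots,z_{t-q+1}'\big)',\qquad Z_t^+=\Big(Z_t',\ t^2,\ \sum_{s=1}^tS_s^{z\prime}\Big)'.$$

Let $\hat x_t$ be the OLS residuals from regressing $x_t$ on $Z_t$. Let $\hat S_t^x$ be those from regressing $S_t^x$ on $Z_t^+$. Both regressions use $t=1,\dots,T$. The *reverse self-normalized statistic* is the smallest eigenvalue

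$$\Lambda_T=\lambda_{\min}\left[\Big(\sum_{t=1}^T\hat x_t\hat x_t'\Big)^{-1}\,T^{-2}\sum_{t=1}^T\hat S_t^x\hat S_t^{x\prime}\right]. \tag{3.3}$$

We set $\Lambda_T=0$ if the inverse does not exist.

Under the alternative, $S_t^z=\mu t+S_t^u+\delta'S_t^x$. The second regression then explains $\delta'S_t^x$ unusually well, so small values of $\Lambda_T$ are evidence against $\mathrm H_0$. The first regression supplies the self-normalizer.

## 4 Bootstrap Inference

The null distribution of $\Lambda_T$ depends on $\theta$ only through the spaces spanned by $Z_t$ and $Z_t^+$. These are observed, so we hold them fixed.

### 4.1 Bootstrap Method

**Step 1)** Generate an $m$-dimensional random walk $x_t^*$, $t=1,\dots,T$, with i.i.d. $\mathcal N(0,I_m)$ increments, independently of the data.

**Step 2)** Compute $\Lambda_T^*$ from (3.3) with $x_t^*$ and $S_t^{x^*}$ as the dependent variables. The regressors $Z_t$ and $Z_t^+$ remain those of the original sample.

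**Step 3)** Let $p_T=p_T(\beta_0)=\mathbb P^*(\Lambda_T^*\le\Lambda_T)$, where $\mathbb P^*$ denotes probability given the data. Reject $\mathrm H_0$ at level $\alpha\in(0,1)$ if $p_T\le\alpha$.

No autoregression is fitted and no long-run variance is estimated.

### 4.2 Uniform Validity

**Theorem 1.** *Suppose that $\mathrm H_0$ is true, and let $\alpha\in(0,1)$.*

*(i) Under Assumption 1,*

$$\sup_{\theta\in\Theta}\big|\mathbb P_\theta(p_T\le\alpha)-\alpha\big|\longrightarrow0.$$

*(ii) Let $w_t$ be i.i.d. $\mathcal N(0,\Omega)$ with $\Omega>0$, and let $T\ge m+6+n(2q+3)$. Then $\mathbb P_\theta(p_T\le\alpha)=\alpha$ for all $\theta\in\Theta$.*

*(iii) Drop (2.2), and let $(u_t)_{t=1-q}^T$ be any array independent of $(v_t)_{t=1}^T$. If $v_t$ alone satisfies Assumption 1, then $\mathbb P(p_T\le\alpha)\to\alpha$, uniformly over the law of $u$ and the coefficients in (2.1) and (2.3).*

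Part (i) allows stationary, mildly integrated, local-to-unity, seasonal and explosive roots, in any combination and with any Jordan structure. Because $w_t$ is an arbitrary array, the convergence is also uniform over any family of innovation laws that satisfies Assumption 1 along every sequence. Because it is uniform in the initial values, these may be random if they are independent of the innovations.

Part (iii) shows that exogenous errors need no model at all. They may have long memory, breaks or infinite variance.

**Remark 2.** The confidence set $\mathrm{CS}_T=\{\beta_0:p_T(\beta_0)>\alpha\}$ has coverage converging to $1-\alpha$ uniformly over $\Theta$. A general linear hypothesis on $\beta$ can be rejected when no element of $\mathrm{CS}_T$ satisfies it. That test is uniformly valid but may be conservative.

**Remark 3.** With $R$ bootstrap draws, the number of draws not exceeding $\Lambda_T$ is binomial with parameters $R$ and $p_T$, given the data. Suppose that $\alpha(R+1)$ is an integer, and reject when this number is smaller than $\alpha(R+1)$. A uniform mixture of these binomial laws is uniform on $\{0,\dots,R\}$. Hence Theorem 1 holds for this version with $R$ fixed.

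## 5 Power

### 5.1 The Detection Boundary

Call a function $Y\in L^2([0,1];\mathbb R^k)$ *rough* if no nontrivial linear combination of its components agrees almost everywhere with an absolutely continuous function. A Brownian motion with a positive definite covariance matrix is almost surely rough, because its quadratic covariation along dyadic partitions equals that matrix.

**Theorem 2.** *Let $M_T\to\infty$ arbitrarily slowly.*

*(i) Let Assumption 1 hold with fixed $\Omega$, and let $B_0=\dots=B_q=0$. Consider any sequence of parameters for which $A_1,\dots,A_q$ and the initial values of $x_t$ are bounded. Then, for every $C<\infty$,*

$$\sup\big\{p_T(\beta_0):\ |\beta-\beta_0|\le C,\ \ T\,|A(1)(\beta-\beta_0)'|\ge M_T\big\}\overset{p}{\longrightarrow}0.$$

*(ii) Assume only (2.1). Suppose that, for some nonrandom nonsingular matrices $\Upsilon_T$, the process $\big(\Upsilon_T^{-1}S^u_{\lceil rT\rceil},\,T^{-1/2}(x_{\lceil rT\rceil}-x_0)\big)$ converges weakly in $L^2$ to an almost surely rough limit. Then*

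$$\sup\big\{p_T(\beta_0):\ T^{3/2}|\Upsilon_T^{-1}(\beta-\beta_0)'|\ge M_T\big\}\overset{p}{\longrightarrow}0.$$

Part (i) again places no condition on the location of the roots. If some equilibrium relations are strong and others weak, the test adapts to each direction through $A(1)$. Feedback is covered whenever $(e_t',\Delta x_t')'$ itself satisfies Assumption 1 with a fixed $\Omega$, since it can then be absorbed into $v_t$.

Part (ii) needs no bound on $\beta-\beta_0$ and therefore controls the entire confidence set.

**Corollary 1.** *Consider (3.1) under Assumption 1 with fixed $\Omega$. If $T(1-\rho)\to\infty$, then*

$$\sup_{\beta_0\in\mathrm{CS}_T}|\beta_0-\beta|=O_{\mathbb P}\Big(\frac1{T(1-\rho)}\Big).$$

In the conventional model this is the usual rate $1/T$. The next theorem shows that the rates in Theorem 2(i) and Corollary 1 cannot be improved.

**Theorem 3.** *Let $w_t$ be i.i.d. $\mathcal N(0,\Omega)$ with fixed $\Omega>0$. Let $\mu$, the $B_j$ and the initial values be zero. Consider a sequence of alternatives such that either*

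*(a) the $A_j$, $\delta$ and $TA(1)\delta'$ are bounded, or*

*(b) model (3.1) holds, $T(1-\rho)$ is bounded and $\delta$ is arbitrary.*

*Let $\phi_T$ be any tests of $\mathrm H_0$ with $\limsup\mathbb E\phi_T\le\alpha$ along every Gaussian sequence of null models (2.1)–(2.3) satisfying Assumption 1. Then $\limsup\mathbb E\phi_T<1$ along the alternatives.*

The tests in Theorem 3 may be designed with full knowledge of the sequence of alternatives. Thus, on bounded parameter sets of this Gaussian model, *the reverse test is consistent along a sequence if and only if some valid test is*. In model (3.1) the same holds without any bound on $\delta$, and the common condition is $T(1-\rho)\min\{1,|\delta|\}\to\infty$.

### 5.2 Combination with the Self-Normalized IM-OLS Test

Theorem 2 concerns rates. It does not say that the reverse test matches the local power of $\tau_{\rm IM}$ when the errors have short memory. In the benchmark model the two tests can be combined so that this local power is retained. Let

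$$\nu_T=T^{-2}\sum_{t=1}^T(S_t^z)^2\Big/\sum_{t=1}^Tz_t^2$$

be the variance ratio of Breitung (2002). The combined test rejects if

$$\tau_{\rm IM}>c_\alpha\quad\text{and}\quad\big(p_T\le\alpha\ \text{ or }\ \nu_T\le T^{-1/2}\big). \tag{5.1}$$

**Proposition 2.** *Consider (3.1) under Assumption 1 with fixed $\Omega$.*

*(i) Under $\mathrm H_0$, the rejection probability of (5.1) is at most $\alpha+o(1)$, uniformly over $0\le\rho\le1$.*

*(ii) The test (5.1) is consistent if $T(1-\rho)\min\{1,|\delta|\}\to\infty$.*

*(iii) Let $\rho<1$ be fixed, let $T^{-1}\sum_tu_t^2$ converge in probability to a positive constant, and let $\delta=O(1/T)$. Then (5.1) and the test $\tau_{\rm IM}>c_\alpha$ agree with probability tending to one.*

Unlike the reverse test, the combined test can be conservative when $T(1-\rho)$ is bounded.

## 6 Conclusion

Inference on cointegrating vectors does not require knowing how persistent the equilibrium errors are, or whether they are stationary at all. Reversing the regression and conditioning on the restricted errors gives a test that is asymptotically similar over an unrestricted autoregressive parameter space. It needs only an invariance principle and attains the optimal detection boundary.

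The analysis maintains exact unit roots in (2.3), so it does not address the problem of Elliott (1998). Optimality is established for rates and not for the constants in the local power function. Finite-sample performance beyond the exact Gaussian result has not been studied here.

## References

Andrews, D. W. K., X. Cheng and P. Guggenberger (2020). Generic results for establishing the asymptotic size of confidence sets and tests. *Journal of Econometrics* 218, 496–531.

Breitung, J. (2002). Nonparametric tests for unit roots and cointegration. *Journal of Econometrics* 108, 343–363.

Candès, E., Y. Fan, L. Janson and J. Lv (2018). Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B* 80, 551–577.

Chan, N. H. and C. Z. Wei (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. *Annals of Statistics* 16, 367–401.

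Duffy, J. A. and J. R. Simons (2020). Cointegration without unit roots. arXiv:2002.08092.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65, 1365–1387.

Dufour, J.-M. and J. F. Kiviet (1998). Exact inference methods for first-order autoregressive distributed lag models. *Econometrica* 66, 79–104.

Elliott, G. (1998). On the robustness of cointegration methods when regressors almost have unit roots. *Econometrica* 66, 149–158.

Franchi, M. and S. Johansen (2017). Improved inference on cointegrating vectors in the presence of a near unit root using adjusted quantiles. *Econometrics* 5, 25.

Holberg, C. and S. Ditlevsen (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.

Hwang, J. and Y. Sun (2018). Simple, robust, and accurate F and t tests in cointegrated systems. *Econometric Theory* 34, 949–984.

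Jansson, M. and M. J. Moreira (2006). Optimal inference in regression models with nearly integrated regressors. *Econometrica* 74, 681–714.

Johansen, S. (1995). *Likelihood-Based Inference in Cointegrated Vector Autoregressive Models*. Oxford University Press.

Khalaf, L. and G. Urga (2014). Identification robust inference in cointegrating regressions. *Journal of Econometrics* 182, 385–396.

Kurozumi, E. and K. Hayakawa (2009). Asymptotic properties of the efficient estimators for cointegrating regression models with serially dependent errors. *Journal of Econometrics* 149, 118–135.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71, 1027–1048.

Müller, U. K. and M. W. Watson (2013). Low-frequency robust cointegration testing. *Journal of Econometrics* 174, 66–81.

Phillips, P. C. B. and B. E. Hansen (1990). Statistical inference in instrumental variables regression with I(1) processes. *Review of Economic Studies* 57, 99–125.

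Reichold, K. and C. Jentsch (2022). A bootstrap-assisted self-normalization approach to inference in cointegrating regressions. arXiv:2204.01373.

Sims, C. A. (1972). Money, income, and causality. *American Economic Review* 62, 540–552.

Toda, H. Y. and T. Yamamoto (1995). Statistical inference in vector autoregressions with possibly integrated processes. *Journal of Econometrics* 66, 225–250.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Vogelsang, T. J. and M. Wagner (2014). Integrated modified OLS estimation and fixed-b inference for cointegrating regressions. *Journal of Econometrics* 178, 741–760.

Wright, J. H. (2000). Confidence sets for cointegrating coefficients based on stationarity tests. *Journal of Business & Economic Statistics* 18, 211–222.

## Appendix A: Proofs of Main Results

We work in $\mathcal H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A sequence $(f_t)_{t=1}^T$ is identified with the step function $r\mapsto f_{\lceil rT\rceil}$. These step functions form a subspace $\mathcal H_T$, on which $\|f\|^2=T^{-1}\sum_tf_t^2$.

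On $\mathcal H_T$ the lag operator inserts a zero at $t=1$. Define

$$D_T=T(1-L),\qquad (J_Tf)_t=T^{-1}\sum_{s\le t}f_s,$$

so that $D_TJ_T=J_TD_T=I$ on $\mathcal H_T$. Let $Jf(r)=\int_0^rf$, and let $D$ be the derivative of generalized functions on $(0,1)$. We extend $J_T$ by zero on $\mathcal H_T^\perp$. Then $J_T\to J$ in operator norm.

Write $f_T\to f$ *in $\mathcal D'$* if the pairings with every $\varphi\in C_c^\infty(0,1)$ converge. Such convergence is unaffected by a fixed number of initial entries of $f_T$. Summation by parts shows that

$$f_T\to f\text{ weakly in }\mathcal H\quad\Longrightarrow\quad D_T^jf_T\to D^jf\text{ in }\mathcal D',\qquad j\ge0. \tag{A.1}$$

Extend partial sums backwards by $S_0^z=0$ and $S_{t-1}^z=S_t^z-z_t$ for $t\le0$, and likewise for other series. Lags of these extended series use the pre-sample values.

Let $\mathcal U_T$ and $\mathcal U_T^+$ be the spans of the components of $Z$ and $Z^+$, with orthogonal projections $P_T$ and $P_T^+$. The space $\mathcal U_T$ is spanned by $1$, $t$ and the components of $S_t^z,\dots,S_{t-q}^z$. Moreover,

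$$\mathcal U_T\subset\mathcal U_T^+,\qquad J_T\,\mathcal U_T\subset\mathcal U_T^+. \tag{A.2}$$

Let $\mathcal K$ be the set of operators $0\le P\le I$ on $\mathcal H$ of rank at most $3+n(q+2)$. It is sequentially compact in the weak operator topology, because the rank bound is expressed by the vanishing of minors.

For $\xi\in\mathcal H^m$ and $P,P^+\in\mathcal K$, form the $m\times m$ matrices

$$C_0=\big(\langle\xi_i,(I-P)\xi_j\rangle\big)_{i,j},\qquad C_1=\big(\langle J\xi_i,(I-P^+)J\xi_j\rangle\big)_{i,j}.$$

Put $\mathcal L(\xi;P,P^+)=\lambda_{\min}(C_0^{-1}C_1)$, or zero if $C_0$ is singular. Define $\mathcal L_T$ in the same way with $J_T$ in place of $J$.

Let $G(\cdot\,;P,P^+)$ be the distribution function of $\mathcal L(\xi;P,P^+)$ when $\xi$ is a standard Brownian motion. Let $G_T(\cdot\,;P,P^+)$ be that of $\mathcal L_T(T^{-1/2}x^*;P,P^+)$. In this notation,

$$\Lambda_T=\mathcal L_T(x;P_T,P_T^+),\qquad p_T=G_T(\Lambda_T;P_T,P_T^+).$$

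We use four lemmas, which are proved in Appendix B. In the first, $D^{-1}$ means $J$ and $D_T^{-1}$ means $J_T$.

**Lemma 1.** *Let $Y$ be rough, and fix an integer $k\ge0$.*

*(a) Suppose that $\sum_{j=-1}^k\gamma_j'D^jY+\pi=b(D)g$ on $(0,1)$, where $\pi$ and $b\ne0$ are polynomials and $g\in\mathcal H$. Then $\gamma_j=0$ for all $j>\deg b$.*

*(b) Let $Y_T$ have components in $\mathcal H_T$, with $Y_T\to Y$ in norm. Let $\pi_T$ be polynomials in $t/T$ of degree at most $k$. If $\sum_{j=-1}^k\gamma_{jT}'D_T^jY_T+\pi_T$ converges in $\mathcal D'$, then all $\gamma_{jT}$ and all coefficients of $\pi_T$ converge.*

**Lemma 2.** *Fix integers $N\ge1$ and $d\ge0$. For $E_T\in\mathcal H_T^n$, define $s_t\in\mathbb R^N$ by*

$$s_t=Fs_{t-1}+\Gamma E_{T,t}+\kappa,\qquad t=1,\dots,T,$$

*where $F,\Gamma,\kappa,s_0$ depend arbitrarily on $T$ but not on $E_T$. Let $\mathcal S_T\subset\mathcal H_T$ be spanned by $1,t,\dots,t^d$ and the components of $(s_{t-1})_{t=1}^T$ and $E_T$.*

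*Every subsequence has a further subsequence with the following property. There is a measurable map $E\mapsto P(E)$ such that, whenever $E_T\to E$ in norm and $E$ is rough, the projection onto $\mathcal S_T$ converges strongly to $P(E)$. The subsequence and the map depend only on the sequence $(F,\Gamma,\kappa,s_0)$.*

**Lemma 3.** *(a) For $P,P^+\in\mathcal K$, the function $G(\cdot\,;P,P^+)$ is continuous and vanishes at zero. The matrix $C_0$ is almost surely nonsingular when $\xi$ is a standard Brownian motion.*

*(b) Let $P_T\to P$ and $P_T^+\to P^+$ weakly in $\mathcal K$. Then $G_T(\cdot\,;P_T,P_T^+)\to G(\cdot\,;P,P^+)$ uniformly. If $\xi_T\to\xi$ in norm and $C_0$ is nonsingular, then $\mathcal L_T(\xi_T;P_T,P_T^+)\to\mathcal L(\xi;P,P^+)$.*

*(c) If $T\ge m+6+n(2q+3)$, then $G_T(\cdot\,;P_T,P_T^+)$ is continuous for every sample.*

**Lemma 4.** *Consider a nonrandom sequence of samples and hypothesized values $\beta_0$. Put $X_T=T^{-1/2}(x-x_0)$. Suppose that, for $t=1,\dots,T$,*

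$$\Phi_T(L)S^z=Y_T+d_TJ_TX_T+(\text{an affine function of }t), \tag{A.3}$$

*where $\Phi_T$ is an $n\times n$ matrix polynomial of degree at most $q$ with $\Phi_T(0)$ nonsingular, and $d_T\in\mathbb R^{n\times m}$. If $(Y_T',X_T')'$ converges in norm to a rough limit and $|d_T|\to\infty$, then $\Lambda_T\to0$ and $p_T\to0$.*

**Proof of Proposition 1.** Let $e_t=\varepsilon_t+\gamma'v_t$, with $(\varepsilon_t,v_t')'$ standard normal. For $\rho=1$ we have

$$y_t=(\beta_0+\gamma)'x_t+S_t^\varepsilon.$$

Hence $\hat\beta_{\rm IM}-\beta_0-\gamma$, $\hat\eta_T$, $\hat V_T$ and the residuals $y_t-\hat\beta_{\rm IM}'x_t$ do not depend on $\gamma$. Neither critical value depends on $\gamma$, whereas $\tau_{\rm IM}\to\infty$ almost surely as $|\gamma|\to\infty$. The rejection probability at $\rho=1$ therefore tends to one.

For fixed $T$ and $\gamma$, the Gaussian law of the sample is continuous in $\rho$ in total variation. The supremum over $\rho<1$ is thus also one. $\square$

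**Proof of Theorem 1.** Define

$$E_T=T^{-1/2}\Omega_{ee}^{-1/2}S^e,\qquad \xi_T=T^{-1/2}\Omega_{v\cdot e}^{-1/2}\big(S^v-\Omega_{ve}\Omega_{ee}^{-1}S^e\big).$$

The pair $(E_T,\xi_T)$ is a nonrandom orthogonal transformation of $T^{-1/2}\Omega^{-1/2}S^w$. The orthogonal group is compact and preserves the law of $W$. Hence $(E_T,\xi_T)\Rightarrow(E,\xi)$ in $\mathcal H^{n+m}$, where $E$ and $\xi$ are independent standard Brownian motions.

Under $\mathrm H_0$ we have $z_t=\mu+u_t$, so $\mathcal U_T$ and $\mathcal U_T^+$ are unchanged if $z$ is replaced by $u$. Summing (2.2) and (2.3) gives

$$S_t^u=\sum_{j=1}^qA_jS_{t-j}^u+S_t^e+\kappa_1,\qquad x_t=\sum_{j=0}^qB_jS_{t-j}^u+S_t^v+\kappa_2, \tag{A.4}$$

with nonrandom constants $\kappa_1$ and $\kappa_2$.

By the first equation, the components of $S^e$ lie in $\mathcal U_T$. By the second, so do those of $x-T^{1/2}\Omega_{v\cdot e}^{1/2}\xi_T$. The eigenvalue in (3.3) is invariant under nonsingular linear transformations of the dependent variables. Together with (A.2), this yields the exact identity

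$$\Lambda_T=\mathcal L_T(\xi_T;P_T,P_T^+). \tag{A.5}$$

*(i)* As in Andrews et al. (2020), it suffices to show the following. For any sequence $\theta_T$, every subsequence has a further subsequence along which $p_T$ is asymptotically uniform.

By (A.4), $\mathcal U_T$ is a space $\mathcal S_T$ as in Lemma 2, with $d=1$ and $s_t=(S_t^{u\prime},\dots,S_{t-q+1}^{u\prime})'$. The same is true of $\mathcal U_T^+$, with $d=2$ and with $\sum_{i=1}^tS_i^u$ appended to $s_t$. Apply Lemma 2 twice to obtain a subsequence and maps $P(\cdot)$ and $P^+(\cdot)$.

By (A.5), $p_T$ is a function of $(E_T,\xi_T)$. By Skorokhod's representation theorem we may therefore assume that $(E_T,\xi_T)\to(E,\xi)$ almost surely. Since $E$ is almost surely rough, $P_T\to P(E)$ and $P_T^+\to P^+(E)$ almost surely. Since $\xi$ is independent of $E$, the limiting matrix $C_0$ is almost surely nonsingular by Lemma 3(a). Lemma 3(b) now gives

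$$p_T\longrightarrow G\Big(\mathcal L\big(\xi;P(E),P^+(E)\big);\,P(E),P^+(E)\Big)\quad\text{almost surely}.$$

Given $E$, the right-hand side is a continuous distribution function evaluated at a random variable with that distribution. It is therefore uniform on $[0,1]$.

*(ii)* Here $T^{1/2}\xi_T$ is a standard Gaussian random walk independent of $e$, and hence of $(P_T,P_T^+)$. By (A.5), the distribution function of $\Lambda_T$ given $e$ is $G_T(\cdot\,;P_T,P_T^+)$. It is continuous by Lemma 3(c), so $p_T$ is exactly uniform.

*(iii)* The second equation in (A.4) still holds. It gives (A.5) with $\xi_T=T^{-1/2}\Omega_{vv}^{-1/2}S^v$.

Fix any nonrandom sequence of paths of $u$. The projections $P_T$ and $P_T^+$ are then nonrandom, and every subsequence has a further subsequence along which they converge weakly in $\mathcal K$. Lemma 3 shows, as in (i), that $p_T$ is asymptotically uniform.

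By independence, the rejection probability given $u$ therefore converges to $\alpha$ uniformly over all paths. Integrating over $u$ completes the proof. $\square$

**Proof of Theorem 2.** We use the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) in the following form. Suppose that random paths converge weakly to an almost surely rough limit. Suppose also that functionals $h_T$ tend to zero along every nonrandom sequence of paths with a rough limit. Then $h_T$, evaluated at the random paths, tends to zero in outer probability.

It thus suffices to fix a nonrandom sequence of normalized partial sums with a rough limit and any admissible sequence $\beta_0$, and to show that $p_T(\beta_0)\to0$.

*(i)* Let $T^{-1/2}(S^e,S^v)\to(E,X)$ with rough limit. Write $A(L)=A(1)+\tilde A(L)(1-L)$ and $\tilde x_t=x_t-x_0$. Since $z_t=\mu+\delta'x_0+u_t+\delta'\tilde x_t$, equation (A.4) gives

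$$A(L)S_t^z=S_t^e+\tilde A(L)\delta'\tilde x_t+A(1)\delta'S_t^{\tilde x}+(\text{an affine function of }t).$$

This is (A.3) with

$$\Phi_T=T^{-1/2}A,\qquad d_T=TA(1)\delta',\qquad Y_T=T^{-1/2}\big(S^e+\tilde A(L)\delta'\tilde x\big).$$

Every subsequence has a further subsequence along which the $A_j$ and $\delta$ converge. The pre-sample values of $\tilde x$ are bounded, so each lag of $T^{-1/2}\tilde x$ converges to $X$. Hence $Y_T\to E+MX$ for some matrix $M$. The pair $(E+MX,X)$ is a nonsingular transformation of $(E,X)$ and is therefore rough. Lemma 4 applies.

*(ii)* Equation (A.3) holds with

$$\Phi_T=\Upsilon_T^{-1},\qquad Y_T=\Upsilon_T^{-1}S^u,\qquad d_T=T^{3/2}\Upsilon_T^{-1}\delta'.$$

Lemma 4 applies whatever the pre-sample values are, so these may be included in the supremum defining $h_T$. $\square$

**Proof of Corollary 1.** With $S_t^e=0$ for $t\le0$,

$$u_t=(1-\rho)\sum_{j\ge1}\rho^{j-1}(S_t^e-S_{t-j}^e).$$

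For each $h>0$ this implies

$$\max_t|u_t|\le\max_{|t-s|\le hT}|S_t^e-S_s^e|+2\rho^{\lfloor hT\rfloor}\max_t|S_t^e|.$$

Let $T\to\infty$ and then $h\to0$. Since $T(1-\rho)\to\infty$, Assumption 1 gives $\max_t|u_t|=o_{\mathbb P}(T^{1/2})$. By (3.2),

$$\big((1-\rho)u_t,\ v_t'\big)'\ \text{ satisfies Assumption 1 with the same }\Omega. \tag{A.6}$$

Apply Theorem 2(ii) with $\Upsilon_T=T^{1/2}/(1-\rho)$. With probability tending to one, every $\beta_0\in\mathrm{CS}_T$ satisfies $T(1-\rho)|\beta_0-\beta|<M_T$. Since $M_T\to\infty$ is arbitrary, the claim follows. $\square$

**Proof of Theorem 3.** Let $\mathbb P_1$ be the law of the sample under the alternative. In each case we find null laws $\mathbb P_0$ for which the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ is bounded.

*(a)* Put $v_t=0$ for $t\le0$ and $\tilde e_t=e_t+\tilde A(L)\delta'v_t$. Under $\mathbb P_1$,

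$$A(L)z_t=\tilde e_t+A(1)\delta'x_t.$$

Let $\mathbb P_0$ be the Gaussian null model $A(L)z_t=\tilde e_t$, $\Delta x_t=v_t$. Uniformly in $t$,

$$S_t^{\tilde e}=S_t^e+\tilde A(1)\delta'S_t^v+o_{\mathbb P}(T^{1/2}),$$

and $\tilde A(1)\delta'$ is bounded. So $(\tilde e_t',v_t')'$ satisfies Assumption 1.

The regressors have the same law under both models. Given the regressors, the variables $A(L)z_t$ are independent and normal with covariance $\Omega_{e\cdot v}$, and their means differ by $A(1)\delta'x_t$. Hence

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{T(T+1)}4\,\big|\Omega_{e\cdot v}^{-1/2}A(1)\delta'\Omega_{vv}^{1/2}\big|^2=O(1).$$

*(b)* Let $\mathbb P_0$ be the same model with $\rho$ replaced by one. Then $\Delta z_t=e_t+\delta'v_t$. Thus $\mathbb P_0$ is a null model with i.i.d. nonsingular Gaussian innovations, and it satisfies Assumption 1. Under $\mathbb P_0$ we have $\mathbb Eu_{t-1}^2=(t-1)\Omega_{ee}$, so

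$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{(1-\rho)^2\,T(T-1)\,\Omega_{ee}}{4\,\Omega_{e\cdot v}}=O(1).$$

In both cases the data processing inequality gives

$$(1-\mathbb E_0\phi_T)\log\frac1{1-\mathbb E_1\phi_T}\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)+\log2.$$

Since $\limsup\mathbb E_0\phi_T\le\alpha<1$, it follows that $\limsup\mathbb E_1\phi_T<1$. $\square$

**Proof of Proposition 2.** *(i)* It suffices to consider sequences with $T(1-\rho)\to c\in[0,\infty]$.

If $c=\infty$, then (A.6) holds. The statistic $\tau_{\rm IM}$ is unchanged when $z$ is multiplied by $1-\rho$. The result quoted in Section 3.1 therefore gives $\mathbb P(\tau_{\rm IM}>c_\alpha)\to\alpha$.

If $c<\infty$, rewrite (3.2) as $(\rho I+T(1-\rho)J_T)u=S^e$. The operator $I+cJ$ is invertible, so

$$T^{-1/2}u\Rightarrow U=\Omega_{ee}^{1/2}(I+cJ)^{-1}E\neq0.$$

Hence $\nu_T\Rightarrow\|JU\|^2/\|U\|^2>0$ and $\mathbb P(\nu_T\le T^{-1/2})\to0$. Theorem 1 then bounds the rejection probability by $\alpha+o(1)$.

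*(ii)* Here (A.6) holds, and $p_T\to0$ in probability by Theorem 2(ii). The result quoted in Section 3.1, applied to $(1-\rho)y_t$, gives

$$T(1-\rho)(\hat\beta_{\rm IM}-\beta_0)=T(1-\rho)\delta+O_{\mathbb P}(1),\qquad (1-\rho)^2\hat\eta_T\,T^2\hat V_T=O_{\mathbb P}(1).$$

Thus $\tau_{\rm IM}\to\infty$ in probability.

*(iii)* By (A.6) and $\delta=O(1/T)$, we have $\sum_t(S_t^z)^2=O_{\mathbb P}(T^2)$. Also, $T^{-1}\sum_tz_t^2$ has the same positive limit as $T^{-1}\sum_tu_t^2$. Hence $\nu_T=O_{\mathbb P}(1/T)$, and the second condition in (5.1) holds with probability tending to one. $\square$

## Appendix B: Proofs of Auxiliary Results

**Proof of Lemma 1.** *(a)* Write $b(D)=\sum_ib_iD^i$. Suppose that the largest index $j$ with $\gamma_j\ne0$ exceeds $\deg b$. Then the function

$$\gamma_j'Y+\sum_{i<j}\gamma_i'J^{j-i}Y+J^j\pi-\sum_{i\le\deg b}b_iJ^{j-i}g$$

has vanishing $j$-th derivative, so it is a polynomial almost everywhere. Every term except the first is absolutely continuous. This contradicts the roughness of $Y$.

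*(b)* We first show that the components of $D^jY$, $-1\le j\le k$, and the monomials $1,r,\dots,r^k$ are linearly independent. Suppose that a combination vanishes. Part (a), with $b=1$ and $g=0$, gives $\gamma_j=0$ for $j\ge1$. Then $\gamma_0'Y$ is absolutely continuous, so $\gamma_0=0$. Differentiating shows that $\gamma_{-1}'Y$ is a polynomial, so $\gamma_{-1}=0$. Finally $\pi=0$.

We can therefore choose finitely many test functions whose pairings with this family form a nonsingular square matrix. By (A.1), the corresponding matrices for the discrete family converge to it. The coefficient vectors solve linear systems with these matrices and convergent right-hand sides. Hence they converge. $\square$

**Proof of Lemma 2.** We separate the roots, as in Chan and Wei (1988), but only into two groups.

*Step 1: Splitting the state.* Pass to a subsequence along which the eigenvalues $\lambda_1,\dots,\lambda_N$ of $F$ can be labeled so that

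$$T(1-\lambda_i)\to c_i\in\mathbb C\quad(i\le k),\qquad T|1-\lambda_i|\to\infty\quad(i>k).$$

Call these the near and the far eigenvalues. Either group may be empty.

For large $T$ the two groups are disjoint and closed under conjugation. A real change of basis therefore makes $F$ block diagonal, with one block for each group. This change does not alter $\mathcal S_T$, so its condition number is irrelevant.

Put $\zeta_t=s_{t-1}$, and let $\mathbf 1\in\mathcal H_T$ be the constant sequence. Then

$$(I-FL)\zeta=\Gamma LE_T+\kappa\mathbf 1+(s_0-\kappa)(1-L)\mathbf 1.$$

Take either block, let $l$ be its size, and put $a(L)=\prod(1-\lambda_iL)$ over its eigenvalues. Multiply the block equation by the adjugate of its matrix polynomial. Each component $f$ of that block of $\zeta$ then satisfies

$$a(L)f=Q(L)'E_T+R(L)\mathbf 1. \tag{B.1}$$

Here $Q$ and $R$ are polynomials of degree at most $l$ whose coefficients do not depend on $E_T$.

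Let $\mathcal E_T$ be the span of $1,t,\dots,t^d$ and the components of $E_T$. Let $\mathcal N_T$ be spanned by $\mathcal E_T$ and the near components of $\zeta$. Let $\mathcal F_T$ be spanned by $\mathcal E_T$ and the far components. Thus $\mathcal S_T=\mathcal N_T+\mathcal F_T$.

*Step 2: The near space converges.* For the near block,

$$K_T:=T^kJ_T^k\,a(L)=\prod_{i\le k}\big(\lambda_iI+T(1-\lambda_i)J_T\big).$$

We use the product to define $K_T$ on all of $\mathcal H$. It converges in operator norm to $K=\prod_{i\le k}(I+c_iJ)$. The spectrum of $J$ is $\{0\}$, so $K$ is invertible and $K_T^{-1}\to K^{-1}$.

For a coefficient vector $\gamma=(\gamma_0,\dots,\gamma_k,\pi_0,\dots,\pi_{k+d})$, with $\gamma_j\in\mathbb R^n$ and $\pi_j\in\mathbb R$, define

$$\Psi_T(\gamma)=\sum_{j=0}^k\gamma_j'J_T^jE_T+\sum_{j=0}^{k+d}\pi_jJ_T^j\mathbf 1.$$

Substitute $L=I-D_T/T$ in (B.1) and multiply by $T^kJ_T^k$. For each near component $f$, this gives $K_Tf=\Psi_T(\gamma)$ with a vector $\gamma$ that does not depend on $E_T$. By the product formula for $K_T$, the same holds for the components of $E_T$ and for $\mathbf 1,J_T\mathbf 1,\dots,J_T^d\mathbf 1$, which span the polynomials. Consequently

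$$\mathcal N_T=K_T^{-1}\Psi_T(\mathcal C_T),$$

where $\mathcal C_T$ is a subspace of a fixed Euclidean space and does not depend on $E_T$.

Pass to a further subsequence along which $\dim\mathcal C_T$ is constant and orthonormal bases of $\mathcal C_T$ converge to an orthonormal basis of a space $\mathcal C$. This is the subsequence asserted in the lemma.

Now let $E_T\to E$ with $E$ rough. Then $\Psi_T\to\Psi$, where $\Psi$ is defined with $J$ and $E$ in place of $J_T$ and $E_T$. The map $\Psi$ is injective. Indeed, suppose that $\Psi(\gamma)=0$ and that $j$ is the smallest index with $\gamma_j\ne0$. Differentiating $j$ times shows that $\gamma_j'E$ is absolutely continuous, which is impossible. So all $\gamma_j$ vanish, and then so do all $\pi_j$.

The images of the bases of $\mathcal C_T$ under $K_T^{-1}\Psi_T$ therefore converge to linearly independent functions. Hence the projection $P_{\mathcal N_T}$ converges in operator norm to the projection $P(E)$ onto $K^{-1}\Psi(\mathcal C)$. The map $E\mapsto P(E)$ is continuous on the open set where $\Psi$ is injective. We set it to zero elsewhere, which makes it measurable.

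*Step 3: The far space has no new weak limits.* Let $f_T\in\mathcal F_T$ converge weakly to $f$ along some subsequence. For the far block,

$$\frac{a(L)}{a(1)}=\prod_{i>k}(I+\epsilon_iD_T),\qquad \epsilon_i=\frac{\lambda_i}{T(1-\lambda_i)},\qquad |\epsilon_i|\le\frac1T+\frac1{T|1-\lambda_i|}\to0.$$

By (A.1), $a(1)^{-1}a(L)f_T\to f$ in $\mathcal D'$.

On the other hand, (B.1) and the definition of $\mathcal F_T$ give, for $t>N$,

$$a(1)^{-1}a(L)f_T=\sum_{j=0}^N\gamma_{jT}'D_T^jE_T+\pi_T,$$

with polynomials $\pi_T$ of degree at most $d$. By Lemma 1(b) the coefficients converge. By Lemma 1(a) with $b=1$, the limits of $\gamma_{jT}$ vanish for $j\ge1$. Thus $f$ lies in the span $\mathcal E$ of $1,r,\dots,r^d$ and the components of $E$.

Let $\mathcal F_T^\circ$ be the orthogonal complement of $\mathcal E_T$ in $\mathcal F_T$. Any weak limit point of a bounded sequence $f_T\in\mathcal F_T^\circ$ lies in $\mathcal E$. It is also orthogonal to $\mathcal E$, because the generators of $\mathcal E_T$, suitably scaled, converge in norm. Hence every such sequence converges weakly to zero.

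*Step 4: Conclusion.* Since $\mathcal E_T\subset\mathcal N_T$, we have the orthogonal decomposition

$$\mathcal S_T=\mathcal N_T\oplus(I-P_{\mathcal N_T})\mathcal F_T^\circ.$$

Let $f_T\in\mathcal F_T^\circ$ be unit vectors. They converge weakly to zero, and $P_{\mathcal N_T}$ converges in norm to a finite-rank operator. Hence $\|P_{\mathcal N_T}f_T\|\to0$.

It follows that every sequence of unit vectors in the second summand converges weakly to zero. That summand has dimension at most $N$, so the projection onto it converges strongly to zero. Together with Step 2, this proves the lemma. $\square$

**Proof of Lemma 3.** We start with a general fact. If $M$ is a bounded self-adjoint operator of rank at least $m$ and $\xi$ is an $m$-dimensional standard Brownian motion, then

$$\det\big(\langle\xi_i,M\xi_j\rangle\big)_{i,j}\ne0\quad\text{almost surely}. \tag{B.2}$$

To see this, choose $f_1,\dots,f_m$ such that the $Mf_i$ are linearly independent. The compression of $M$ to the span of all $f_i$ and $Mf_i$ has rank at least $m$. Taking $m$ of its orthonormal eigenvectors with nonzero eigenvalues gives $h\in\mathcal H^m$ with $\det(\langle h_i,Mh_j\rangle)\ne0$.

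By density we may take $h$ in the Cameron–Martin space. Then $\xi=\xi^\circ+\chi h$, where $\chi$ is a nondegenerate scalar normal variable independent of $\xi^\circ$. Given $\xi^\circ$, the determinant in (B.2) is a polynomial in $\chi$ with nonzero leading coefficient. This proves (B.2). The same argument applies to a Gaussian random walk in $\mathcal H_T^m$.

*(a)* Taking $M=I-P$ shows that $C_0$ is almost surely nonsingular. For $c\in\mathbb R$, let

$$M=J^*(I-P^+)J-c(I-P),$$

where $J^*$ is the adjoint of $J$. This is a finite-rank perturbation of $J^*J-cI$. It has infinite rank, because $J^*J$ has infinitely many distinct eigenvalues. By (B.2), $\det(C_1-cC_0)\ne0$ almost surely. So $\mathcal L$ has no atoms. Since $\mathcal L\ge0$, we also get $G(0;P,P^+)=0$.

*(b)* If $f_T\to f$ and $g_T\to g$ in norm and $P_T\to P$ weakly in $\mathcal K$, then $\langle f_T,P_Tg_T\rangle\to\langle f,Pg\rangle$. Together with $J_T\to J$, this gives convergence of both matrices, and hence of $\mathcal L_T$ when $C_0$ is nonsingular.

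Donsker's theorem for $T^{-1/2}x^*$ then shows that $G_T$ converges weakly to $G$. The convergence is uniform because $G$ is continuous.

*(c)* On $\mathcal H_T$, the inverse of $J_T^*J_T$ is tridiagonal with nonzero off-diagonal entries. Its eigenvalues are therefore simple, and $J_T^*J_T-cI$ has rank at least $T-1$.

The ranks of $P_T$ and $P_T^+$ sum to at most $5+n(2q+3)$. Hence both $I-P_T$ and $J_T^*(I-P_T^+)J_T-c(I-P_T)$ have rank at least $m$ on $\mathcal H_T$. The argument of part (a) applies. $\square$

**Proof of Lemma 4.** Let $\sigma_T\to\infty$ be the largest singular value of $d_T$. Choose unit vectors $\ell_T$ and $\omega_T$ with $d_T\omega_T=\sigma_T\ell_T$, and put $h_T=\ell_T'd_TX_T$.

Up to an additive constant, $h_T$ is a nontrivial linear combination of the components of $x$. Whenever the denominator is positive, it follows that

$$\Lambda_T\le\frac{\operatorname{dist}(J_Th_T,\mathcal U_T^+)^2}{\operatorname{dist}(h_T,\mathcal U_T)^2}. \tag{B.3}$$

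By (A.3), $J_Th_T+\ell_T'Y_T\in\mathcal U_T\subset\mathcal U_T^+$. The numerator in (B.3) is therefore bounded. We show that the denominator diverges.

Suppose it does not. Then, along a subsequence, there are $f_T\in\mathcal U_T$ such that $g_T=h_T-f_T$ converges weakly to some $g\in\mathcal H$.

The polynomial $\det\Phi_T(L)$ is nonzero and has degree at most $nq$. Write it as a nonzero multiple of $b_T(D_T)$, where the polynomial $b_T$ has a coefficient vector of unit length. Along a further subsequence, $b_T\to b\ne0$ and $\ell_T\to\ell$.

Each $f_T$ is an affine function of $t$ plus a combination of the components of $S_t^z,\dots,S_{t-q}^z$. Use $\det\Phi_T(L)\,I_n=\operatorname{adj}\Phi_T(L)\,\Phi_T(L)$ and (A.3). For $t>nq$ this gives

$$b_T(D_T)f_T=Q_T(D_T)'\big(Y_T+d_TJ_TX_T\big)+\pi_T,$$

where $Q_T$ is an $\mathbb R^n$-valued polynomial of degree at most $nq$ and $\pi_T$ is affine. Since $h_T=D_T\,\ell_T'd_TJ_TX_T$, we obtain

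$$b_T(D_T)g_T=R_T(D_T)'J_TX_T-Q_T(D_T)'Y_T-\pi_T,\qquad t>nq,$$

where

$$R_T(s)=d_T'\big(s\,b_T(s)\ell_T-Q_T(s)\big).$$

By (A.1), the left-hand side converges to $b(D)g$ in $\mathcal D'$. Apply Lemma 1 to $(Y_T',X_T')'$. Part (b) shows that the coefficients of $R_T$ converge and that $Q_T$ converges to a polynomial $Q$. Part (a) shows that $\deg Q\le\deg b$. However,

$$s\,b_T(s)-\ell_T'Q_T(s)=\sigma_T^{-1}\omega_T'R_T(s)\longrightarrow0.$$

Hence $\ell'Q(s)=s\,b(s)$, which has degree $\deg b+1$. This is a contradiction, so the denominator in (B.3) diverges and $\Lambda_T\to0$.

Finally, every subsequence has a further subsequence along which $(P_T,P_T^+)$ converges weakly to some $(P,P^+)\in\mathcal K^2$. Along it, Lemma 3 gives

$$p_T=G_T(\Lambda_T;P_T,P_T^+)\longrightarrow G(0;P,P^+)=0.$$

Hence $p_T\to0$. $\square$
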